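# Sharp limits on the value of adaptive patrolling with metric movement costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team version of the border patrol game of Darlington et al. (2022). Smugglers observe the patrollers' positions, each smuggler uses a route through one or more locations, and the movement costs form a metric. A static strategy draws the team's positions from the same distribution at every step. We show that some static strategy costs at most $1+2\gamma<3$ times the optimum under a discount factor $\gamma$, and that some static strategy costs at most twice the optimal long-run average. Our main result is that 3 and 2 are computational thresholds. For linear penalties these factors are attained in polynomial time with an NP oracle, whereas approximating the value within any smaller constant is PSPACE-hard. The hardness holds when the team size and discount factor are part of the input, even if every move costs one and every route has at most two locations. Consequently, unless the polynomial hierarchy collapses, strategies executable by polynomial-size circuits cannot guarantee a constant below 3 in these discounted games, however long is spent designing them.

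## 1 Introduction

Coast guards, customs services and frontier police all work in view of the people they are trying to catch. A patrol that stays still is easily avoided, so the patrollers must keep moving at random, and this movement is expensive. The simplest policy is to prepare a short list of deployments and draw one by lot each day. A more elaborate policy chooses tomorrow's deployment in the light of today's. This paper determines how much the second approach can save in the worst case, and how hard it is to obtain the saving.

In our scenario a team of patrollers faces smugglers who repeatedly send contraband along fixed routes. A shipment is seized if a patroller occupies a location on its route. The smugglers know the team's strategy and past positions, but not its next move. The team bears the smugglers' net profit and its own cost of travel.

Patrolling has a long history in operations research. Alpern et al. (2011) and Lin et al. (2013) study attacks that take time to complete at the nodes of a graph, and Pita et al. (2009) describe randomised deployments used at an airport. Repeated inspection with travel costs goes back to Filar (1985) and Filar and Schultz (1986). Darlington et al. (2022) develop such a model for a border, with one patroller and continuous quantities of contraband. On three examples they find that solving the stochastic game is better than solving a normal-form approximation. That comparison is our starting point.

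Two lines of work bear on it. The first concerns history-independent, or static, play in games with switching costs (Schoenmakers et al., 2008). Liuzzi et al. (2021) show that finding the best static strategy is NP-hard, and Tsodikovich et al. (2021, 2024) bound the loss from static play in undiscounted games. For the stochastic $k$-server problem, Dehghani et al. (2017) prove that non-adaptive, time-dependent policies lose at most a factor of 3. Our upper bound adapts their argument of returning to a base configuration.

The second line uses interactive proofs to show that stochastic optimisation problems are PSPACE-hard to approximate (Condon et al., 1997; Papadimitriou et al., 2021). Allender et al. (2002) use the same connection to give evidence against compact policies for general factored Markov decision processes. In those constructions chance supplies moves that the decision maker must accept. Our patrollers generate their own randomness, and they can reverse any move for the price of making it. A reduction must therefore withstand a player who rejects unfavourable outcomes and rewrites the past.

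We prove matching results for metric movement costs. Static strategies are within a factor $1+2\gamma$ of the discounted optimum and within a factor 2 of the long-run average optimum (Theorem 1). For linear penalties, such a strategy can be found with an NP oracle, for example an integer programming solver. Replacing 3 or 2 by any smaller constant is PSPACE-hard (Theorem 2). Indeed, it is PSPACE-hard to tell whether a given static strategy is almost optimal or loses almost the whole factor. This hardness uses a large team, routes of at most two locations and, in the discounted case, a discount factor close to one. It does not apply to the one-patroller game.

Section 2 defines the game and Section 3 bounds the cost of static strategies. Section 4 states the main theorem and builds the games used to prove it, which are analysed in Section 5. Section 6 gives two examples and Section 7 concludes. The remaining proofs are in the Appendix.

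## 2 Model Description

There are $n$ locations and $k$ patrollers, who act as one player called the team. A *deployment* is an element $s\in[n]^k$. Moving one patroller from $i$ to $j$ costs $m_{i,j}$. Except in Example 2, we assume that $m$ is a metric. Then
$$d(s,s')=\sum_{l=1}^k m_{s_l,s'_l}$$
is a metric on deployments. For a distribution $\mu$ over deployments, $d(s,\mu)$ and $d(\mu,\mu)$ denote expected distances, the latter between two independent draws.

There is one smuggler for each *route* $\rho$ in a family $\mathcal R$ of subsets of $[n]$. At step $t=0,1,\dots$ the team is at a publicly known deployment $s_t$, where $s_0$ is given. The team chooses $s_{t+1}$ while each smuggler simultaneously chooses a quantity $a\in[0,1]$. If $s_{t+1}$ occupies a location of $\rho$, smuggler $\rho$ pays $C(a)$, where $C$ is increasing and $C(0)=0$. Otherwise he earns $r_\rho a$, where $r_\rho>0$. The team pays the smugglers' total payoff plus $d(s_t,s_{t+1})$. The game of Darlington et al. (2022) has $k=1$ and routes $\{1\},\dots,\{n\}$, and also permits non-metric movement costs.

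A strategy $\sigma$ specifies the distribution $\mu_t$ of $s_{t+1}$ given $s_0,\dots,s_t$. We judge it by its worst-case cost. The smugglers do not influence the state, so their best response is myopic. Against $\mu$ it earns
$$F(\mu)=\sum_{\rho\in\mathcal R}\ \sup_{a\in[0,1]}\big\{(1-p_\rho(\mu))\,r_\rho a-p_\rho(\mu)\,C(a)\big\},$$
where $p_\rho(\mu)$ is the probability that $\rho$ is intercepted. The function $F$ is non-negative and continuous.

**Definition 1.** For $\gamma\in(0,1)$, the smuggling loss and movement cost of $\sigma$ are
$$L(\sigma)=\mathbb E\sum_{t\ge0}\gamma^tF(\mu_t),\qquad M(\sigma)=\mathbb E\sum_{t\ge0}\gamma^t d(s_t,s_{t+1}).$$
The discounted and long-run average values are
$$V=\inf_\sigma\{L(\sigma)+M(\sigma)\},\qquad \bar V=\inf_\sigma\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{i<t}\big[F(\mu_i)+d(s_i,s_{i+1})\big].$$

**Definition 2.** The *static strategy* $\mu$ takes $\mu_t=\mu$ after every history. Its discounted and long-run average costs are
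$$U(\mu)=\frac{F(\mu)}{1-\gamma}+d(s_0,\mu)+\frac{\gamma}{1-\gamma}d(\mu,\mu),\qquad \bar U(\mu)=F(\mu)+d(\mu,\mu).$$

We obtain lower bounds from the usual verification argument.

**Lemma 1.** *Let $H$ be a real function on deployments.*

*(a) If $H(s)\le F(\mu)+\mathbb E_{s'\sim\mu}[d(s,s')+\gamma H(s')]$ for all $s,\mu$, then $V\ge H(s_0)$.*

*(b) If $g\le F(\mu)+\mathbb E_{s'\sim\mu}[d(s,s')+H(s')-H(s)]$ for all $s,\mu$, then $\bar V\ge g$.*

*Proof of Lemma 1.* Apply the inequality at $(s_t,\mu_t)$, take expectations and sum over $t$, using weights $\gamma^t$ in (a). The terms in $H$ telescope, and $H$ is bounded. ∎

Throughout we write $\kappa=(1+\gamma)/(1-\gamma)$ and $\theta=1-1/\kappa$. Direct calculation gives
$$\frac{\gamma}{1-\gamma}=\frac{\kappa-1}{2},\qquad \frac\theta\gamma=1+\frac1\kappa,\qquad \frac1\gamma=1+\frac2{\kappa\theta},\qquad \frac1{1-\gamma\theta}=\frac{\kappa}{1+2\gamma}.\tag{1}$$

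## 3 Properties of Static Strategies

We first show that a short list of deployments suffices to come within a constant factor of the optimum.

**Theorem 1.** *Suppose that the movement costs form a metric. There are distributions $\mu$ and $\bar\mu$, each supported on at most $|\mathcal R|+2$ deployments, such that*
$$U(\mu)\le L(\sigma)+(1+2\gamma)M(\sigma)\quad\text{for every strategy }\sigma,\qquad\text{and}\qquad \bar U(\bar\mu)\le2\bar V.$$
*In particular $U(\mu)\le(1+2\gamma)V$.*

*Proof of Theorem 1.* Let $(s,\mu)$ minimise
$$W(s,\mu)=\frac{F(\mu)}{1-\gamma}+d(s_0,\mu)+\frac{2\gamma}{1-\gamma}d(s,\mu).$$
The triangle inequality gives $d(\mu,\mu)\le2d(s,\mu)$, and so $U(\mu)\le W(s,\mu)$.

Run $\sigma$, and let $\tau$ be an independent time with $\mathbb P(\tau\ge t)=\gamma^t$. Then
$$\mathbb EF(\mu_\tau)=(1-\gamma)L(\sigma),\qquad \mathbb E\,d(s_\tau,\mu_\tau)=(1-\gamma)M(\sigma),$$
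and
$$\mathbb E\,d(s_0,\mu_\tau)=\mathbb E\,d(s_0,s_{\tau+1})\le\mathbb E\sum_{t\le\tau}d(s_t,s_{t+1})=M(\sigma).$$
Hence $W(s,\mu)\le\mathbb E\,W(s_\tau,\mu_\tau)\le L(\sigma)+(1+2\gamma)M(\sigma)$.

For the long-run average, let $(\bar s,\bar\mu)$ minimise $F(\bar\mu)+d(\bar s,\bar\mu)$. Every step of every strategy has expected cost at least this minimum. Therefore $\bar U(\bar\mu)\le F(\bar\mu)+2d(\bar s,\bar\mu)\le2\bar V$.

With its deployment fixed, each objective depends on the distribution through only $|\mathcal R|+1$ linear functionals. Carathéodory's theorem gives the bound on the supports. ∎

**Corollary 1.** *If $C$ is linear and the data are rational, the strategies of Theorem 1 can be computed in polynomial time with an NP oracle.*

*Proof of Corollary 1.* Once the deployment and a support of size $|\mathcal R|+2$ are chosen, each minimisation is a linear program of polynomial size. The optimum therefore has polynomial bit length, and deciding whether it is at most a given number is in NP. Binary search finds the optimum, and a minimiser can then be fixed bit by bit. ∎

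Some such oracle is to be expected, as it is in one-shot security games where a resource covers several targets (Korzhyk et al., 2010). If the routes are the edges of a graph and the rewards are large, then $\bar V=0$ exactly when $k$ vertices can cover the edges. Our question is whether a planner who can solve such covering problems can improve on Theorem 1.

## 4 Improving on Static Strategies

**Definition 3.** A game is *simple* if $m_{i,j}=1$ for all $i\ne j$, every route has at most two locations, and $C(a)=ca$. We also require $c$, the $r_\rho$, $k$ and $1/(1-\gamma)$ to be positive integers, written in unary as part of the input.

Recall that deciding the truth of a quantified Boolean formula is PSPACE-complete.

**Theorem 2.** *Fix $\varepsilon>0$. For each of the following criteria, a polynomial-time algorithm maps a quantified Boolean formula $\Phi$ to a simple game and a static strategy $\mu^\circ$, of cost at least one, with the stated properties.*

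*(a) Discounted cost. If $\Phi$ is true then $V\le(\frac13+\varepsilon)U(\mu^\circ)$. If $\Phi$ is false then $V\ge(1-\varepsilon)U(\mu^\circ)$.*

*(b) Long-run average cost. If $\Phi$ is true then $\bar V\le(\frac12+\varepsilon)\bar U(\mu^\circ)$. If $\Phi$ is false then $\bar V\ge(1-\varepsilon)\bar U(\mu^\circ)$.*

*Hence, for simple games, it is PSPACE-hard to approximate $V$ within any constant factor below 3, or $\bar V$ within any constant factor below 2.*

The obstacle concerns carrying out a strategy as well as finding it. The next result allows unlimited planning time and private memory.

**Corollary 2.** *Let $\alpha<3$ and let $P$ be a polynomial. Suppose that every simple game $\mathcal G$ has a strategy of discounted cost at most $\alpha V$ whose first $t$ deployments, for every $t$, can be generated from uniform random bits by a Boolean circuit of size $P(|\mathcal G|+t)$. Then $\mathrm{PSPACE}=\Sigma_3^p$, and the polynomial hierarchy collapses.*

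The proof of Theorem 2 runs as follows. Deployments represent the nodes of an exponentially large tree, and the smugglers force the team to show a uniformly random label at every step. Moving to a random child costs one edge, while moving between siblings costs two. When $\Phi$ is true the team can keep descending. When $\Phi$ is false, no path contains more than a few unpredictable labels, so it cannot. This gives the factor 2. For the factor 3 we shorten the edges with depth, so that descending also takes the team to cheaper ground at no extra charge.

### 4.1 A Tree of Transcripts

We write $|u|$ for the depth of a node $u$, and count $u$ among its own ancestors.

**Proposition 1.** *From $\Phi$ one can compute positive integers $N,D$, polynomial in $|\Phi|$, with the following property. For all positive integers $J\le T$ and every prime $q>2T$, there is a rooted tree $\mathcal T$ of depth at most $T$, with labels $\ell(u)\in\mathbb F_q$, such that:*

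*(a) Nodes are binary strings of a common length $b$. Membership, depth, label and parent are computable in time polynomial in $|\Phi|$ and $q$. So is a child $u^\ell$ of the root with any prescribed label $\ell$.*

*(b) If $\Phi$ is true, there is a subtree containing the root in which every node of depth less than $T$ has one child with each label.*

*(c) If $\Phi$ is false, there are sets $B(u)\subseteq\mathbb F_q$ of size at most $2TD$ for which the following holds. Call a non-root node $u$* forged *if $|u|>J$ and $\ell(u)\in B(u'')$, where $u''$ is its ancestor at depth $|u|-J$. Call it* fresh *otherwise. Then every path from the root contains at most $JN$ fresh nodes.*

The nodes are partial transcripts of an interactive proof built from those of Lund et al. (1992), Shamir (1992) and Shen (1992). The labels are the verifier's challenges. Our verifier never discards a claim, so a few fresh challenges expose a false formula even if the prover selects all the others. The delay $J$ prevents the team from forging an arbitrary label by a short detour.

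**Lemma 2.** *Suppose that $\Phi$ is false. Each node $u$ has a set $E(u)$ of at most $5JTD$ labels such that, whenever $\ell(u')\notin E(u)$, the path from $u$ to $u'$ has at least $J$ edges or ends by descending into a fresh node.*

*Proof of Lemma 2.* Let $E(u)$ contain the labels of the ancestors fewer than $J$ levels above $u$, together with $B(u'')$ for all ancestors $u''$ fewer than $2J$ levels above $u$. Its size is at most $J+4JTD$.

Consider a path with fewer than $J$ edges. If it does not end with a descent, then $u'$ is an ancestor of the first kind. If it ends by descending into a forged node, then the node $J$ levels above $u'$ is an ancestor of $u$ of the second kind. In both cases $\ell(u')\in E(u)$. ∎

We now fix the parameters. Let $\delta\le1/10$ be the reciprocal of a positive integer, and set
$$J=\frac3\delta,\qquad \kappa=\frac{40JN}{\delta}+1,\qquad T=\frac\kappa\delta,\qquad \zeta=\frac{\delta}{20\kappa}.$$
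Take a prime $q$ between $120JTD/\delta$ and twice that number.

In the discounted game, take $\gamma=(\kappa-1)/(\kappa+1)$ and $w_i=\theta^{i-1}$. Since $\kappa$ is odd, $1/(1-\gamma)$ is an integer. In the average game, take $w_i=1$. Give each edge entering depth $i$ the length $w_i$, and let $d_{\mathcal T}$ be the resulting tree metric.

### 4.2 Storing a Node on a Tape

We next represent nodes by bits, so that Hamming distance reflects $d_{\mathcal T}$. We combine Reed–Solomon codes with a rewriting device in the style of Rivest and Shamir (1982).

Let $Q$ be the least power of two with $Q\ge b/\delta$. Identify each node with the polynomial over $\mathbb F_Q$, of degree less than $b$, whose coefficients are its bits.

A *cell* is a vector of $Q$ bits indexed by $\mathbb F_Q$. Its *parity* is the number of ones modulo two, and its *sum* is the sum in $\mathbb F_Q$ of the indices of its ones. A *register* consists of $Q$ cells, also indexed by $\mathbb F_Q$, subject to two conditions:

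- All cells have the same parity, called the *phase* of the register.
- Their sums are the values of a polynomial of degree less than $b$, called its *content*.

**Lemma 3.** *(a) Registers of different phases differ in at least $Q$ bits. From any register, one with the opposite phase and any prescribed content can be reached by flipping exactly $Q$ bits.*

*(b) Registers with the same phase and different contents differ in at least $2(1-\delta)Q$ bits.*

*Proof of Lemma 3.* A change of phase changes every cell. Flipping one bit reverses the parity of its cell and adds its index to the sum, so one flip per cell produces any content. For (b), the two polynomials agree at fewer than $b\le\delta Q$ points. At every other point the cells are distinct and have equal parity, so they differ in at least two bits. ∎

A *tape* $x$ is a sequence of $T$ registers. Writing $\operatorname{Ham}$ for Hamming distance, define
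$$\Delta(x,x')=\frac1Q\sum_{i=1}^Tw_i\operatorname{Ham}(x_i,x_i').$$
A tape *displays* $(\phi,u)$ if its first $|u|$ registers have phase $\phi$, the others have phase $1-\phi$, and for $1\le i\le|u|$ register $i$ contains the ancestor of $u$ at depth $i$. The remaining contents are unrestricted.

In the discounted game a tape is *legal* if it displays $(1,u)$ for some node $u$. In the average game it is legal if it displays $(\phi,u)$ for some $\phi\in\{0,1\}$ and some non-root $u$. In either game this pair is unique, and we call $\ell(u)$ the label of the tape.

If $x$ and $x'$ display $(\phi,u)$ and $(\phi,u')$, then
$$\Delta(x,x')\ge(1-\delta)\,d_{\mathcal T}(u,u').\tag{2}$$
To see this, apply Lemma 3(b) at each depth where $u$ and $u'$ have different ancestors, and Lemma 3(a) at each depth where only one of them has an ancestor.

By Lemma 3(a), a tape displaying $(\phi,u)$ can be *advanced* to display $(\phi,u')$, for any child $u'$ of $u$, at distance $w_{|u|+1}$. A tape displaying $(\phi,u)$ with $|u|=T$ also displays $(1-\phi,\text{root})$. In the average game it can therefore be advanced again, which starts a new descent.

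### 4.3 From Tapes to Patrollers

The smugglers can enforce both legality and randomness.

**Proposition 2.** *For either notion of legality, one can construct in polynomial time a simple game and a positive integer $Z$ as follows. Certain deployments, called legal, each encode a legal tape and inherit its label. Moreover:*

*(a) If $s,s'$ encode $x,x'$, then $d(s,s')\ge Z\Delta(x,x')$.*

*(b) Every legal tape $x$ is encoded by a deployment $s(x)$, computable in polynomial time, and $d(s(x),s(x'))\le Z(\Delta(x,x')+\delta)$.*

*(c) If $\mu$ is supported on legal deployments and its label is uniform, then $F(\mu)=0$.*

*(d) Suppose that $F(\mu)\le\kappa Z$. Then a draw from $\mu$ is illegal with probability at most $\zeta$. For any set $E$ of at most $6JTD$ labels, it is legal with a label outside $E$ with probability at least $1-\delta/10$.*

## 5 Behaviour of the Team's Optimal Cost

We now prove Theorem 2. The all-zero tape displays $(1,\text{root})$. Let $x^\ell$ be its advance to the child $u^\ell$, and let $\mu^\circ$ be uniform on the deployments $s(x^\ell)$. The discounted game starts at $s_0=s(0)$. The starting point of the average game is immaterial.

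Each $x^\ell$ is at distance one from the zero tape, and $2(1-\delta)\le\Delta(x^\ell,x^{\ell'})\le2$ for $\ell\ne\ell'$. Since $1/q\le\delta$, Proposition 2 and (1) give, in the respective games,
$$(1-2\delta)\kappa Z\le U(\mu^\circ)\le(1+\delta)\kappa Z,\qquad (2-4\delta)Z\le\bar U(\mu^\circ)\le(2+\delta)Z.\tag{3}$$

### 5.1 Discounted Cost

**Lemma 4.** *If $\Phi$ is true then $V\le(\frac13+4\delta)\kappa Z$. If $\Phi$ is false then $V\ge(1-3\delta)\kappa Z$.*

*Proof of Lemma 4.* Suppose that $\Phi$ is true. For $T$ steps the team advances to a uniformly random child in the subtree of Proposition 1(b), using the deployments $s(x)$. It then repeats its last distribution for ever, moving a tape distance of at most two per step. The smugglers earn nothing, so
$$V\le Z\left[\frac1{1-\gamma\theta}+\frac{2\gamma^T+\delta}{1-\gamma}\right].$$
We have $\gamma\ge1-\delta$, $\gamma^T\le e^{-1/\delta}\le\delta$ and $1/(1-\gamma)\le\kappa$. By (1), the bracket is at most $\kappa/(3-2\delta)+3\delta\kappa\le(\frac13+4\delta)\kappa$.

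Now suppose that $\Phi$ is false. Define $h$ on $\mathcal T$ by $h(\text{root})=(1-\delta)\kappa\gamma^{JN}$ and, for a child $u'$ of $u$,
$$h(u')=\begin{cases}(1+1/\kappa)\,h(u)&\text{if $u'$ is fresh,}\\(1-1/\kappa)\,h(u)&\text{if $u'$ is forged.}\end{cases}$$
These factors equal $\theta/\gamma$ and $\theta$. Proposition 1(c) therefore gives
$$0<h(u)\le(1-\delta)\kappa\,\theta^{|u|}.\tag{4}$$
Across an edge below $u$, the function $h$ changes by $h(u)/\kappa$. By (4), this is at most $1-\delta$ times the length of the edge.

Put $S(u,u')=d_{\mathcal T}(u,u')+h(u')-h(u)$. This is a sum over the edges of the path from $u$ to $u'$, and each edge contributes at least $\delta$ times its length. In particular $S\ge0$. We claim that
$$S(u,u')\ge(2+\delta)\,\theta^J\,\frac{h(u)}\kappa\qquad\text{if }\ell(u')\notin E(u).\tag{5}$$

By (4), each of the first $J$ edges of the path has length at least
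$$\theta^{|u|+J}\ge(1+\delta)\theta^Jh(u)/\kappa.$$
If the path has at least $J$ edges, (5) follows from $\delta J=3$. Otherwise, by Lemma 2, its last edge descends from some node $u''$ into a fresh node. That edge contributes its length plus $h(u'')/\kappa$. Crossing any edge in either direction multiplies $h$ by at least $\theta$, so $h(u'')\ge\theta^Jh(u)$. This proves (5).

Set $H(s)=(1-\delta)Zh(u)$ if $s$ encodes a tape displaying $(1,u)$, and $H(s)=0$ if $s$ is illegal. We check the condition of Lemma 1(a). It is immediate if $s$ is illegal or $F(\mu)>\kappa Z$, because $0\le H\le\kappa Z$.

In the remaining case, let $s$ have node $u$. For every legal $s'$ with node $u'$, Proposition 2(a) and (2) give
$$d(s,s')+\gamma H(s')\ge\gamma\big[d(s,s')+H(s')\big]\ge\gamma(1-\delta)Z\big[h(u)+S(u,u')\big].$$
Illegal deployments contribute a non-negative amount. By (5) and Proposition 2(d),
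$$\mathbb E\big[d(s,s')+\gamma H(s')\big]\ge\gamma H(s)\left[1-\zeta+\Big(1-\frac\delta{10}\Big)\frac{(2+\delta)\theta^J}{\kappa}\right].\tag{6}$$
Since $\theta^{J+1}\ge1-(J+1)/\kappa\ge1-\delta/20$, we have
$$\Big(1-\frac\delta{10}\Big)(2+\delta)\,\theta^{J+1}\ge2+\frac\delta2\ge2+\zeta\kappa\theta.$$
The bracket in (6) is thus at least $1+2/(\kappa\theta)=1/\gamma$, as required.

Lemma 1(a) yields $V\ge(1-\delta)^2\gamma^{JN}\kappa Z$. Finally, $\gamma^{JN}\ge1-2JN/\kappa\ge1-\delta$. ∎

### 5.2 Long-Run Average Cost

Here the tape is reused, so we must also control moves between one descent and the next.

**Lemma 5.** *If $\Phi$ is true then $\bar V\le(1+\delta)Z$. If $\Phi$ is false then $\bar V\ge(2-5\delta)Z$.*

*Proof of Lemma 5.* If $\Phi$ is true, the team advances for ever in the subtree of Proposition 1(b), starting a new descent whenever it reaches depth $T$. The smugglers earn nothing, and every step after the first costs at most $(1+\delta)Z$.

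Suppose that $\Phi$ is false. Put $G=J(N+1)$ and $\omega=G/T\le\delta$. Let $f(u)\le JN$ count the fresh ancestors of $u$, and define
$$h(u)=\max\{f(u),\ |u|+G-T\}-\omega|u|.$$
The maximum lies between $0$ and $\min\{|u|,G\}$, and every node at depth $1,\dots,J$ is fresh. This gives three properties.

1. A descent changes $h$ by $-\omega$ or $1-\omega$. The change is $1-\omega$ when the child is fresh.
2. $|h(u)|\le\min\{G,\ |u|,\ T-|u|\}$.
3. $h(u)=(1-\omega)|u|$ when $|u|\le J$, and $h(u)=(1-\omega)(|u|-T)$ when $|u|\ge T-J$.

For legal tapes $x,x'$ displaying $(\phi,u)$ and $(\phi',u')$, put
$$S=\Delta(x,x')+(1-2\delta)\big(h(u')-h(u)\big).$$
Let $E(x)$ consist of $E(u)$ and the labels of any nodes contained in the last $J$ registers of $x$. Its size is at most $6JTD$. We claim that
$$S\ge0\ \text{ always},\qquad S\ge2-4\delta\ \text{ if }\ell(u')\notin E(x).\tag{7}$$

First let $\phi=\phi'$. By (2) and property 1, every edge between $u$ and $u'$ contributes at least $\delta$ to $S$. A descent into a fresh node contributes at least $(1-\delta)+(1-2\delta)(1-\delta)\ge2-4\delta$. Lemma 2 and $\delta J=3$ give (7).

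Now let $\phi\ne\phi'$. The tapes have different phases in exactly
$$\Lambda=\min\{|u|,|u'|\}+T-\max\{|u|,|u'|\}\ge1$$
registers. Thus $\Delta(x,x')\ge\Lambda$, while property 2 gives $|h(u')-h(u)|\le\Lambda$. Hence $S\ge2\delta\Lambda$, which proves (7) if $\Lambda\ge J$. If $\Lambda<J$, there are two cases.

- If $|u'|\le|u|$, property 3 gives $h(u')-h(u)=(1-\omega)\Lambda$. Hence $S\ge2-3\delta$.
- If $|u'|>|u|$, then register $|u'|$ is among the last $J$ and has the same phase on both tapes. When $\ell(u')\notin E(x)$, its two contents differ. By Lemma 3(b), $\Delta(x,x')\ge\Lambda+2(1-\delta)$, and so $S\ge2-2\delta$.

This establishes (7).

Set $H(s)=(1-2\delta)Zh(u)$ on legal deployments and $H(s)=-(G+2)Z$ on illegal ones. Write $Y=d(s,s')+H(s')-H(s)$. We always have $Y\ge-(2G+2)Z\ge-(\kappa-2)Z$. Therefore $F(\mu)+\mathbb EY\ge2Z$ if $F(\mu)>\kappa Z$.

Suppose instead that $F(\mu)\le\kappa Z$. If $s$ and $s'$ are legal then $Y\ge ZS$. If only $s'$ is legal then $Y\ge2Z$. Whether or not $s$ is legal, (7) and Proposition 2(d) give
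$$\mathbb EY\ge\Big(1-\frac\delta{10}\Big)(2-4\delta)Z-\zeta\kappa Z\ge(2-5\delta)Z.$$
Lemma 1(b) completes the proof. ∎

*Proof of Theorem 2.* Combine (3) with Lemmas 4 and 5. If $\Phi$ is true,
$$\frac V{U(\mu^\circ)}\le\frac{1/3+4\delta}{1-2\delta},\qquad\frac{\bar V}{\bar U(\mu^\circ)}\le\frac{1+\delta}{2-4\delta}.$$
If $\Phi$ is false,
$$\frac V{U(\mu^\circ)}\ge\frac{1-3\delta}{1+\delta},\qquad\frac{\bar V}{\bar U(\mu^\circ)}\ge\frac{2-5\delta}{2+\delta}.$$
Choose $\delta$ small enough in terms of $\varepsilon$. The construction takes time polynomial in $|\Phi|$. The cost of $\mu^\circ$ is at least one by (3), and it can be computed exactly. For small $\varepsilon$, an approximation within a constant below 3, or below 2 respectively, therefore decides $\Phi$. ∎

## 6 Examples

Both examples have one patroller and one smuggler at each location, as in Darlington et al. (2022).

### 6.1 Example 1: Branching Border With Linear Cost Function

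We show that the coefficient $1+2\gamma$ of $M(\sigma)$ in Theorem 1 cannot be lowered for any $\gamma$.

The $n$ locations are the nodes of a complete $q$-ary tree of depth $T$, whose edges entering depth $i$ have length $\theta^{i-1}$. The patroller starts at the root. Every reward is $\kappa$ and $C(a)=(q-1)\kappa a$. Then
$$F(\mu)=\kappa\sum_u(1-q\mu(u))_+=\kappa(n-q)+\kappa\sum_u(q\mu(u)-1)_+.$$
Let $\sigma$ move to a uniformly random child for $T$ steps and then repeat its last distribution. It minimises $F$ at every step, and by (1),
$$M(\sigma)\le\frac{\kappa}{1+2\gamma}+\frac{2\gamma^T}{1-\gamma}.$$

Consider any static $\mu$. If some $\mu(u)\ge2/q$, then $U(\mu)\ge L(\sigma)+\kappa$. Otherwise let $X,X'$ be independent draws from $\mu$, with deepest common ancestor $X\wedge X'$. With $y(u)=\kappa\theta^{|u|}$, we have $d(u,u')=2y(u\wedge u')-y(u)-y(u')$. The movement cost of $\mu$ is therefore
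$$\kappa-\mathbb Ey(X)+(\kappa-1)\,\mathbb E\big[y(X\wedge X')-y(X)\big]=\kappa+\kappa\,\mathbb E\big[\theta\,y(X\wedge X')-y(X)\big].$$
The last bracket is non-negative unless $X$ is an ancestor of $X'$, in which case it is at least $-1$. That event has probability at most $2(T+1)/q$. Hence every static strategy satisfies
$$U(\mu)\ge L(\sigma)+\kappa\Big(1-\frac{2(T+1)}q\Big).$$
Taking $q=T^2$ and $T$ large proves the claim. At $\gamma=0.9$ the best coefficient is thus $2.8$.

### 6.2 Example 2: Movement Costs That Are Not a Metric

Take two groups of three locations, with unit rewards and $C(a)=2a$. Moving between the groups is free, as is staying still, while moving within a group costs one. Here $F(\mu)\ge3$, with equality exactly when no location has probability above $1/3$.

Alternating between uniform draws from the two groups attains this minimum at no movement cost. A static strategy attaining it uses two locations of one group, so it pays to move. Thus no finite coefficient works in Theorem 1 for general movement costs.

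## 7 Conclusion

With metric movement costs, adapting to past positions improves on static patrols by at most a factor of 3 under discounting and a factor of 2 in the long run. For teams facing routes of at most two locations, these are exactly the constants below which approximation becomes PSPACE-hard. In the discounted case, efficiently executable strategies cannot guarantee a better constant unless the polynomial hierarchy collapses.

These are worst-case statements, and particular borders may be much easier. We have not determined the corresponding thresholds for teams when every route is a single location.

## Appendix

### A.1 Proof of Proposition 1

We may assume that $\Phi$ quantifies $v\ge1$ variables over a 3-CNF formula with $e\ge1$ clauses. Put $N=v(v+1)$ and $D=3ev$.

**Polynomials.** We use the arithmetisation of Shen (1992) over $\mathbb F_q$. Let $P_0$ be the product over clauses of one minus the product of the complements of the clause's literals. It agrees with the 3-CNF formula on Boolean inputs, and it can be evaluated anywhere in polynomial time.

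For each quantifier, from the innermost outwards, linearise each of the $v$ variables and then eliminate the quantified variable. This gives polynomials $P_1,\dots,P_N$ on $\mathbb F_q^v$ with
$$P_j(z)=O_j\big(z,P_{j-1}(z^0),P_{j-1}(z^1)\big).\tag{8}$$
Here $z^0$ and $z^1$ are obtained by setting a coordinate $i=i(j)$ to 0 and to 1. The function $O_j(z,\beta_0,\beta_1)$ is

- $(1-z_i)\beta_0+z_i\beta_1$ for a linearisation;
- $\beta_0\beta_1$ for a universal quantifier;
- $\beta_0+\beta_1-\beta_0\beta_1$ for an existential quantifier.

Every individual degree is at most $3e$, so every total degree is at most $D$. The polynomial $P_N$ is the constant 1 if $\Phi$ is true, and the constant 0 otherwise.

**The verifier.** A *letter* is a tuple $(\ell,g_1,\dots,g_N)$, where $\ell\in\mathbb F_q$ and the $g_j$ are univariate polynomials of degree at most $2TD$. The verifier reads a word of at most $T$ letters and maintains lists $K_0,\dots,K_N$. An entry $(z,\beta)$ of $K_j$ is the *claim* that $P_j(z)=\beta$. Initially $K_N$ holds the single claim $(0,1)$ and the other lists are empty.

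Suppose that $j\ge1$ and that $K_j$ holds $(z_{(1)},\beta_1),\dots,(z_{(p)},\beta_p)$, with $1\le p\le T$. Let $\Gamma_j:\mathbb F_q\to\mathbb F_q^v$ be the polynomial curve of degree less than $2p$ with
$$\Gamma_j(2i-2)=z_{(i)}^0,\qquad\Gamma_j(2i-1)=z_{(i)}^1\qquad(1\le i\le p).$$
It exists because $q>2T$. On reading $(\ell,g_1,\dots,g_N)$, the verifier performs two steps.

1. Unless this is the first letter, it takes the polynomials $g'_j$ of the previous letter. Simultaneously, for every $j\ge1$ with $K_j$ non-empty, it appends $(\Gamma_j(\ell),g_j'(\ell))$ to $K_{j-1}$. The curves are those of the lists before this step.
2. It checks that every claim in $K_0$ is true. For each $j\ge1$ and each claim $(z_{(i)},\beta_i)$ now in $K_j$, it checks that $\beta_i=O_j\big(z_{(i)},g_j(2i-2),g_j(2i-1)\big)$.

Claims are never removed, and no list exceeds $T$ entries. A word is *accepted* if all checks pass.

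**The tree.** Split a word into $J$ subwords according to the positions of its letters modulo $J$. Let $\mathcal T$ consist of the words of length at most $T$ whose $J$ subwords are all accepted. The parent of a word is obtained by deleting its last letter. Its label is the first entry of that letter, and the root has label 0. We encode words as padded binary strings of a common polynomial length.

For (a), the verifier runs in polynomial time. Since $O_N(z,1,1)=1$, the single letter $u^\ell=(\ell,1,\dots,1)$ is accepted for every $\ell$.

For (b), allow any label in each letter. Take $g_j=P_{j-1}\circ\Gamma_j$, using the lists of that letter's subword after step 1, and take $g_j=0$ if $K_j$ is empty. These polynomials have degree at most $2TD$. If $\Phi$ is true, induction shows that every claim is true, and (8) shows that every check passes.

For (c), suppose that $\Phi$ is false. Define the *rank* of an accepted word to be the least $j$ for which $K_j$ contains a false claim. The rank starts at $N$ and never increases. It is at least one, because the claims in $K_0$ are checked.

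Let $u$ be a non-root node. Consider the subword containing its last letter, and let $j$ be the rank of that subword. The polynomial $g_j$ in this letter passed the check for a false claim. By (8), it differs from $P_{j-1}\circ\Gamma_j$. Let $B(u)$ be the set of points where these two polynomials agree, so that $|B(u)|\le2TD$. Put $B(\text{root})=\emptyset$.

The next letter of the same subword comes $J$ positions later. If its label is outside $B(u)$, step 1 appends a false claim to $K_{j-1}$, and the rank falls. Each subword therefore gives at most $N$ fresh nodes: one for its first letter and at most $N-1$ for falls in rank. There are $J$ subwords, which proves (c). ∎

### A.2 Proof of Proposition 2

A tape has $TQ^2$ bits, and its legality can be tested in polynomial time. Introduce a further variable $y_\ell$ for each label. Converting the test to a circuit, with one auxiliary variable per gate, gives a 3-CNF formula $\chi$ of polynomial size. Its satisfying assignments correspond exactly to the legal tapes, with $y_\ell=1$ precisely when $\ell$ is the label of the tape.

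**Locations and routes.** We apply the standard reduction to vertex cover (Garey and Johnson, 1979). For each variable $\xi$, create a pair of locations $\xi,\bar\xi$ and the route $\{\xi,\bar\xi\}$. For each clause, create a triangle of three locations, with a route through each two of them. Join each corner of the triangle by a route to the corresponding literal. Let $k_0$ be the number of pairs plus twice the number of triangles.

Put $K=(k_0+TQ^2)/\delta$ and $Z=KQ$. For each bit $\xi$ of register $i$, add $\lceil Kw_i\rceil$ further pairs $\xi',\bar\xi'$, called copies. Each copy has the routes $\{\xi',\bar\xi'\}$, $\{\xi,\bar\xi'\}$ and $\{\bar\xi,\xi'\}$. Let $k$ be $k_0$ plus the number of copies. Finally, add the one-location route $\{y_\ell\}$ for each label $\ell$. Every move costs one.

Call a deployment legal if it intercepts every two-location route. This requires at least one patroller in every pair and two in every triangle, which uses all $k$ patrollers. The occupied literals therefore form an assignment. The empty corner of each triangle forces its literal to be true, so the assignment satisfies $\chi$. Every copy agrees with its original. Thus a legal deployment encodes a legal tape, and it occupies $y_\ell$ exactly when its label is $\ell$.

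**Movement costs.** If legal deployments $s,s'$ disagree on a tape bit, each copy of that bit has a location occupied in $s'$ but not in $s$. Hence
$$d(s,s')\ge\sum_iKw_i\operatorname{Ham}(x_i,x_i')=Z\Delta(x,x'),$$
which is (a).

For (b), assign the patrollers permanently to the pairs and triangles. Given $x$, occupy the true literals and leave empty the first corner of each triangle whose literal is true. Then
$$d(s(x),s(x'))\le k_0+\sum_i\lceil Kw_i\rceil\operatorname{Ham}(x_i,x_i')\le Z\Delta(x,x')+k_0+TQ^2\le Z\big(\Delta(x,x')+\delta\big).$$

**Rewards.** Set
$$c=\frac{2(q-1)\kappa Z}{\zeta},\qquad R=\frac{2q(|\mathcal R|+1)}{\zeta}.$$
Give each one-location route the reward $c/(q-1)$ and each two-location route the reward $Rc$. These are polynomially bounded integers, so the game is simple and has polynomial size.

If $y_\ell$ is occupied with probability $p_\ell$, its smuggler earns $\frac{qc}{q-1}(1/q-p_\ell)_+$. A smuggler who is certain to be intercepted earns nothing. This proves (c).

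For (d), let $\nu$ be the probability of an illegal deployment. A two-location route that is missed with probability $\nu_\rho$ earns at least $c(R\nu_\rho-1)$, and $\sum_\rho\nu_\rho\ge\nu$. Every term of $F$ is non-negative, so
$$F(\mu)\ge c\sum_\ell(1/q-p_\ell)_+\qquad\text{and}\qquad F(\mu)\ge c(R\nu-|\mathcal R|).$$
If $F(\mu)\le\kappa Z\le c\zeta/2$, these give $\sum_\ell(1/q-p_\ell)_+\le\zeta/2$ and $\nu\le\zeta/(2q)$. The probability of a legal deployment with a label outside $E$ is then at least
$$\sum_{\ell\notin E}(p_\ell-\nu)\ge1-\frac{|E|}q-\zeta\ge1-\frac\delta{10}.\qquad∎$$

### A.3 Proof of Corollary 2

Choose $\varepsilon>0$ with $\alpha(\frac13+\varepsilon)\le1-5\varepsilon$. Given $\Phi$, construct the game of Theorem 2(a), and write $U=U(\mu^\circ)\ge1$. Every term $F(\mu_i)+d(s_i,s_{i+1})$ lies between 0 and $\Omega=k+\sum_\rho r_\rho$. Both $\Omega$ and $1/(1-\gamma)$ are polynomially bounded, so there is a polynomially bounded $t$ with $\gamma^t\Omega/(1-\gamma)\le\varepsilon$.

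Any circuit that generates $t$ deployments defines the first $t$ steps of a strategy through its conditional distributions. If $\Phi$ is false, the discounted cost of these steps is at least $V-\varepsilon\ge(1-2\varepsilon)U$ for every circuit. If $\Phi$ is true, the hypothesis gives a polynomial-size circuit for which it is at most $(1-5\varepsilon)U$.

Bellare et al. (2000) show that a uniformly random satisfying input of a circuit can be generated, with high probability, in randomised polynomial time with an NP oracle. Given a sampled history, we can therefore resample the circuit's input conditionally on that history and estimate every $p_\rho(\mu_i)$. The term of $F$ for route $\rho$ is $(r_\rho+c)$-Lipschitz in this probability. By Hoeffding's inequality, polynomially many histories and resamplings estimate the $t$-step cost within $\varepsilon$, with probability at least $2/3$. This separates the two cases.

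The truth of $\Phi$ thus has a Merlin–Arthur proof relative to an NP oracle, in which Merlin sends the circuit. The inclusion $\mathrm{MA}\subseteq\Sigma_2^p$ relativises, so $\mathrm{PSPACE}\subseteq\Sigma_3^p$. The reverse inclusion always holds. ∎
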